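# Valid Inference from the Improper Posterior of some Sparse Bayesian Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Bayesian learning models are often fitted by a Gibbs sampler under Jeffreys' prior on the precisions of the coefficients. The posterior is then improper, and the sampler has no stationary probability distribution. In this article we show that its output is nevertheless statistically valid, because the length of the run acts as a sparsity penalty. We consider a well conditioned design, a fixed error variance, an arbitrary starting value and any number of iterations $M$ beyond a polynomial threshold. The average of the draws satisfies the oracle inequality of best subset selection with penalty $\log M$, and this order is exact. When the signals are strong enough, the draws also identify the true model and give credible intervals with the correct asymptotic coverage.

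## 1. Introduction

In many prediction problems the mean response is modelled as a linear combination of a large number of basis functions, of which only a few are expected to matter. The basis functions may be the covariates themselves. When the number of covariates, $p$, exceeds the number of observations, $n$, they are commonly obtained by centring a reproducing kernel at each observed covariate vector. Let $K$ be the resulting $n\times q$ design matrix. The benchmark for sparse estimation is best subset selection,
$$\min_\beta\ \big[\|y-K\beta\|^2+\sigma^2L\|\beta\|_0\big],\tag{1.1}$$
where $\sigma^2$ is the error variance, $\|\beta\|_0$ is the number of nonzero coefficients, and the penalty $L$ is of order $\log q$ (Donoho and Johnstone, 1994; Foster and George, 1994).

Sparse Bayesian learning models, such as the relevance vector machine (RVM) of Tipping (2001), avoid the search over subsets by giving each coefficient a normal prior with its own precision $\lambda_j$. Jeffreys' prior $\pi(\lambda_j)\propto1/\lambda_j$ is attractive because it leaves nothing to tune (Figueiredo, 2002). Markov chain Monte Carlo (MCMC) samplers based on it have been used for gene mapping by Xu (2003), for gene selection by Bae and Mallick (2004) and for tumour classification by Mallick et al. (2005), with good reported results.

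However, this prior leads to an improper posterior. This was pointed out for the model of Xu (2003) by ter Braak et al. (2005). Dixit and Roy (2021) proved it for the models of Tipping (2001), Figueiredo (2002) and Mallick et al. (2005), and concluded that the resulting inference and predictions lack theoretical validity. The general theory supports this conclusion. Averages of integrable functions along such a chain converge to zero (Athreya and Roy, 2014), although the draws may look reasonable (Hobert and Casella, 1996). Gelfand and Sahu (1999) justify sampling from an improper posterior when an identified part of the parameter has a proper posterior, but here the impropriety affects the identified coefficients themselves. The empirical success of these samplers has therefore remained unexplained.

We explain it for the regression model by studying the run of length $M$ that the user actually has. For a well conditioned design, the average of the draws obeys the oracle inequality of (1.1) with $L=\log M$. This holds from any starting value, for every $M$ beyond a polynomial threshold, and with no lower bound on the nonzero coefficients. A matching lower bound shows that the factor $\log M$ is real. Thus a run of polynomial length attains the minimax rate, while an infinite run learns nothing. For strong signals, the credible intervals computed from a single run are asymptotically valid over an exponentially long range of $M$.

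The informal reason is as follows. A coefficient close to zero performs a symmetric random walk on the logarithmic scale. This walk is the source of the impropriety. After $M$ steps it has spread over a distance of order $\sqrt M$, so the sampler behaves as if each coefficient had prior odds of inclusion $M^{-1/2}$. These odds correspond to $L=\log M$ in (1.1).

The closest earlier guarantees concern proper priors. Fang and Ghosh (2022) obtain contraction rates for the exact RVM posterior when the kernel matrix is well conditioned, using a global shrinkage parameter tuned to be small. Castillo et al. (2015) prove oracle inequalities, selection consistency and a normal approximation for spike and slab posteriors. Yang et al. (2016) prove rapid mixing of a sampler on subsets when the signals are either strong or very weak. The last two papers allow $q>n$, which we do not. None of these results applies to a sampler that has no posterior to converge to. The idea that a chain can solve an inference problem without mixing appears in Liu et al. (2024), for chains that have a stationary distribution. Our time reversal argument is in the spirit of the fluctuation identities of Jarzynski (1997) and Crooks (1999).

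Section 2 describes the model and the sampler, and gives upper and lower bounds on the prediction risk. Section 3 treats variable selection and credible intervals. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2. The Gibbs Sampler and its Prediction Risk

Let $y\in\mathcal R^n$ be the response vector and let $K$ be an $n\times q$ matrix with columns $K_1,\dots,K_q$. The model is
$$y\mid\beta\sim N(K\beta,\sigma^2I),\qquad \beta\mid\lambda\sim N(0,D^{-1}),\qquad \pi(\lambda)\propto\prod_{j=1}^q\lambda_j^{-1},\tag{2.1}$$
where $D=\mathrm{diag}(\lambda_1,\dots,\lambda_q)$ and $\sigma^2$ is held fixed. The model and its Gibbs sampler are equivariant under rescaling of $y$ and of the columns. Hence we take $\sigma=1$ and $\|K_j\|=1$ for all $j$. Let $G=K^\top K$, and assume that for some $\kappa\ge1$,
$$\kappa^{-1}I\le G\le\kappa I.\tag{2.2}$$
For the RVM without the constant column, $K$ is the $n\times n$ kernel matrix and $p$ is arbitrary. The condition $c_1I\le K\le c_2I$ of Fang and Ghosh (2022) then gives (2.2), after rescaling, with $\kappa=(c_2/c_1)^2$.

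Start from any $\beta^0$ with nonzero coordinates. For $t=1,2,\dots,M$, the Gibbs sampler draws
$$\lambda_j^t\mid\beta^{t-1}\ \overset{ind}{\sim}\ \mathrm{Gamma}\Big(\frac12,\frac{(\beta_j^{t-1})^2}{2}\Big),\qquad \beta^t\mid\lambda^t\sim N(m^t,V^t),\tag{2.3}$$
where $V^t=(G+D^t)^{-1}$ and $m^t=V^tK^\top y$. Predictions are based on $\bar\beta_M=M^{-1}\sum_{t=1}^M\beta^t$. Let $P_K$ be the projection onto the column space of $K$, and put
$$L=\log M,\qquad N=2+q+\|P_Ky\|+\max_j\big|\log|\beta^0_j|\big|,\qquad \hat S^t=\{j:|\beta_j^t|>\exp(-M^{1/4})\}.$$
Thus $\hat S^t$ is the set of coefficients that have not practically vanished at iteration $t$. The first theorem makes no assumption about how $y$ was generated, and its expectation is over the sampler alone.

**Theorem 2.1.** *There are positive constants $c_0,C_0,C$, depending only on $\kappa$, such that for every $y$ and $\beta^0$, every $M\ge N^{C_0}$ and every $\alpha\in\mathcal R^q$,*
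$$\frac1M\sum_{t=1}^ME\Big[\|\beta^t-\alpha\|^2+L|\hat S^t|\Big]\le C\,R(\alpha),$$
*where*
$$R(\alpha)=1+L\|\alpha\|_0+\sum_{j=1}^q\big(|K_j^\top(y-K\alpha)|-c_0\sqrt L\big)_+^2 .$$

**Proof:** See the Appendix.

Thus, if some sparse vector leaves only small residual correlations, then the draws are sparse and close to that vector. Now let $y\sim N(f,I)$, where $f\in\mathcal R^n$ is arbitrary, and let $\beta^0$ be nonrandom. Define $N_f$ in the same way as $N$, with $f$ in place of $y$.

**Theorem 2.2.** *There are positive constants $c,C,C_1$, depending only on $\kappa$, for which the following hold.*

*(i) If $M\ge N_f^{C_1}$, then*
$$E\|K\bar\beta_M-f\|^2\le C\min_{\alpha}\big[\|K\alpha-f\|^2+\|\alpha\|_0\log M+1\big].$$

*(ii) If $1\le s\le q$ and $M\ge N_0^{C_1}$, where $N_0$ is $N_f$ at $f=0$, then there is a $\beta^*$ with $\|\beta^*\|_0=s$ and $\max_j|\beta^*_j|\le\sqrt{\log M}$ such that, for $f=K\beta^*$,*
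$$E\|K\bar\beta_M-f\|^2\ge c\,s\log M.$$

**Proof:** See the Appendix.

**Remark 1.** Suppose that $f=K\beta^*$ with $\|\beta^*\|_0\le s$, where $1\le s\le q^{1-\epsilon}$ for a fixed $\epsilon>0$. If $N_f$ and $M\ge N_f^{C_1}$ are polynomial in $q$, then part (i) gives the minimax order $s\log(q/s)$ (Raskutti et al., 2011). The sampler does not use $s$. By part (ii), the minimax order is lost when $M$ grows faster than every polynomial.

## 3. Credible Intervals and their Validity

For $S\subseteq\{1,\dots,q\}$, let $\hat\beta(S)\in\mathcal R^q$ be the least squares estimate that uses only the columns in $S$. Let $\Phi_S$ be the $N(\hat\beta(S)_S,\,G_{SS}^{-1})$ distribution. This is the proper posterior of an oracle who knows that $S$ is the right model and puts a flat prior on its coefficients. The next theorem is again stated for fixed data.

**Theorem 3.1.** *Let $M\ge N^{C_0}$, and let $S$ be a set with $\max_j|K_j^\top(y-K\hat\beta(S))|\le c_0\sqrt L$. Put*
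$$\vartheta=\frac{\sqrt{|S|L}}{\min_{j\in S}|\hat\beta(S)_j|},$$
*with $\vartheta=0$ if $S$ is empty. Then, for positive constants $C,\gamma$ depending only on $\kappa$,*

*(i) $\displaystyle\frac1M\sum_{t=1}^MP(\hat S^t\ne S)\le C\vartheta^2+M^{-\gamma}$;*

*(ii) for every Borel set $\mathcal B\subseteq\mathcal R^{|S|}$, $\displaystyle\ E\Big|\frac1M\sum_{t=1}^M1\{\beta^t_S\in\mathcal B\}-\Phi_S(\mathcal B)\Big|\le C\vartheta+M^{-\gamma}$.*

**Proof:** See the Appendix.

In practice, an interval for the mean response $k_{new}^\top\beta$ at a new point is formed from the empirical quantiles of $\{k_{new}^\top\beta^t\}_{t=1}^M$. The following proposition justifies this practice.

**Proposition 3.1.** *Consider a sequence of problems with fixed $\kappa$, in which $y\sim N(f,I)$, $f=K\beta^*$, and $\beta^*$ has nonempty support $S$. Suppose that $M\to\infty$, $M\ge N_f^{C_1}$ and*
$$\frac{|S|\log M}{\min_{j\in S}(\beta^*_j)^2}\to0 .$$
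*Then the fraction of iterations with $\hat S^t=S$ tends to one in probability. If $0<\|k_{new}\|\le M\|k_{new,S}\|$, then the equal tailed empirical interval of any fixed level covers $k_{new}^\top\beta^*$ with probability tending to that level. The ratio of its length to that of the oracle interval tends to one in probability.*

**Proof:** See the Appendix.

**Remark 2.** In ordinary regression with columns of norm $\sqrt n$ and $s$ coefficients of constant size, the rescaled coefficients are of order $\sqrt n$. For a start such as $\beta^0=(1,\dots,1)^\top$, Proposition 3.1 then applies throughout the range $n^{C}\le M\le e^{o(n/s)}$. Some upper limit is unavoidable. Once $c_0\sqrt{\log M}\ge\max_j|K_j^\top y|$, Theorem 3.1 applies with $S$ empty, and almost all draws are practically zero.

## 4. Conclusion and Discussion

The posterior of model (2.1) is improper, so the output of its Gibbs sampler does not approximate a posterior expectation. We have shown that this output is nevertheless a valid statistical procedure, which is rate optimal for runs of polynomial length. The procedure is not free of tuning, as Jeffreys' prior suggests. Its tuning parameter is the number of iterations, which enters only through its logarithm. This also suggests why the impropriety is hard to see in the output: for strong signals, the draws imitate a proper posterior for an exponentially long time.

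Our results have several limitations.

- Condition (2.2) excludes rank deficient designs, including the $n\times(n+1)$ RVM matrix with a constant column. The constants also deteriorate for nearly singular kernel matrices.
- The error variance is not sampled, although Theorems 2.1 and 3.1 allow it to be any value computed from the data.
- The exponent $C_0$ is large and has not been optimized, so the results do not recommend a numerical value of $M$.
- The classification model of Mallick et al. (2005) is not covered.

## Appendix

**Notation.** Replacing $y$ by $P_Ky$ changes neither the sampler nor $R(\alpha)$. Hence, when the data are fixed, we assume $\|y\|\le N$. Write
$$\ell(\beta)=\tfrac12\|y-K\beta\|^2,\qquad r(\beta)=K^\top(y-K\beta),\qquad \omega(d\beta)=\prod_j d\beta_j/|\beta_j|.$$
We realize (2.3) as $\lambda_j^t=(Z_j^t/\beta_j^{t-1})^2$, with independent standard normal $Z^t_j$. For each step, put
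$$\tau_j=\lambda_j^{-1/2},\qquad \theta_j=m_j/\sqrt{V_{jj}},\qquad W_j^t=(\beta_j^t-m_j^t)/\sqrt{V_{jj}^t}.$$
The *depth* of coordinate $j$ is $u_j=-\log|\beta_j|$. Distances between distributions are in total variation.

The constants $c,C>0$ depend only on $\kappa$ and may change from line to line. A number $\varepsilon\in(0,1/200]$, depending only on $\kappa$, is fixed in the proof of Theorem 2.1. The constants $c,C$ in the lemmas do not depend on $\varepsilon$. The exponent $C_0$ is chosen last.

A quantity is *negligible*, written $o_*$, if it is at most $(NL)^CM^{-\gamma}$ in absolute value for some $\gamma=\gamma(\kappa,\varepsilon)>0$. By enlarging $C_0$ we can make $L$ large, $(\log N)/L$ small, and each negligible quantity at most $M^{-\gamma/2}$. We do so without comment. Set
$$\rho=\frac1{18\kappa},\quad c_0=\frac\rho2,\quad b=\frac{\sqrt L}2,\quad A_0=C_*\log N,\quad A=N+L^2,$$
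$$B=M^{1/2-2\varepsilon},\quad B'=M^{1/2+\varepsilon},\quad \delta=\lfloor M^{1-5\varepsilon}\rfloor,\quad w=\lceil A^3\rceil,$$
where the constant $C_*$ is fixed in Lemma 2. Let $S(\beta)=\{j:u_j\le A\}$, $\nu(\beta)=|S(\beta)|$ and $\nu_t=\nu(\beta^t)$.

A *free walk* is a random walk whose increments $\xi$ are logarithms of absolute standard Cauchy variables. These have density $1/(\pi\cosh x)$, variance $v=\pi^2/4$, and $P(|\xi|>x)\le2e^{-x}$. We use two classical facts.

- **(F1)** The sum of $a$ increments is within $C/\sqrt a$ of $N(0,va)$. This holds for any centred increments with a density and a finite third moment (Sirazhdinov and Mamatov, 1962).
- **(F2)** If $T$ is the first time that the walk falls below its starting point, then $P(T>a)=\binom{2a}{a}4^{-a}$. This is Sparre Andersen's theorem for symmetric continuous increments (Feller, 1971, Section XII.7). Hence $aP(T=a)=\frac12P(T\ge a)$.

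**Lemma 1.** *Consider one step of the sampler, from $\beta$ to $(\lambda,\beta')$. Let $m^{(j)},V^{(j)}$ be the analogues of $m,V$ when column $j$ is deleted.*

*(i) We have $V\le\kappa I$, $\|m\|\le\sqrt\kappa N$ and $E\|\beta'\|^4\le CN^4$. There are $s_j\in[1/\kappa,1]$ and $g_j\in[-N,N]$, depending on $\lambda$ only through $\lambda_{-j}$, such that*
$$V_{jj}=\frac1{\lambda_j+s_j},\qquad m_j=V_{jj}g_j,\qquad r_j(m)=\frac{g_j}{1+s_j\tau_j^2}.$$
*Given $\lambda$, $r_j(\beta')$ is normal with mean $r_j(m)$ and variance at most one.*

*(ii) Given $\lambda$ and $\beta_j'$, the law of $\beta'_{-j}$ is within $|\beta_j'|$ of $N(m^{(j)},V^{(j)})$. Given $\lambda$, the law of $\beta'$ is within $CN\tau_j$ of $N(0,\tau_j^2)\otimes N(m^{(j)},V^{(j)})$.*

*(iii) Suppose that $u_j\ge A/4$ for all $j\in J$. Then the step is within $M^{-20}$ of one in which the coordinates in $J$ are multiplied by independent standard Cauchy variables, while the others make an independent step of the sampler with the columns in $J$ deleted.*

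*(iv) For $x>0$, $P(u_j'>u_j^++x)\le2e^{-x}$.*

*(v) The measure $e^{-\ell(\beta)}\omega(d\beta)P(d\lambda\mid\beta)P(d\beta'\mid\lambda)$ is symmetric in $\beta$ and $\beta'$.*

**Proof:** The eigenvalues of $KVK^\top$ lie in $[0,1]$, and $V\le G^{-1}$. Part (i) follows from these facts, the identity $r(m)=Dm$, and block inversion, with
$$s_j=1-G_{j,-j}V^{(j)}G_{-j,j},\qquad g_j=K_j^\top(y-K_{-j}m^{(j)}).$$
These are the sparsity and quality factors of Tipping and Faul (2003). In particular, $|\theta_j|\le N\min(\tau_j,\sqrt\kappa)$.

Given $\beta_j'$, the vector $\beta'_{-j}$ is $N(m^{(j)}-V^{(j)}G_{-j,j}\beta_j',\,V^{(j)})$. The shift has squared Mahalanobis length $(1-s_j)(\beta_j')^2$. Also, $N(m_j,V_{jj})$ is within $CN\tau_j$ of $N(0,\tau_j^2)$. This gives (ii).

Applying (ii) repeatedly bounds the distance in (iii) by $\sum_{j\in J}E\min(1,CN\tau_j)\le CqNe^{-A/8}$.

For (iv), we have $|\beta_j'|\ge|W_j+\theta_j|e^{-u_j^+}/(1+|Z_j|)$, and $P(|W_j+\theta_j|\le h\mid\lambda)\le h$ for all $h>0$.

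Part (v) holds because (2.3) are the conditionals of the measure $e^{-\ell(\beta)}\prod_j\lambda_j^{-1/2}e^{-\lambda_j\beta_j^2/2}\,d\lambda\,d\beta$, whose $\beta$ marginal is proportional to $e^{-\ell}\omega$. ∎

**Lemma 2.** *For every $j$, $N^2\le T\le4M$ and $x\ge A$,*
$$\sum_{t<T}P(A_0\le u_j^t\le x)\le Cx\sqrt T,\qquad \sum_{t<T}P\big(u_j^t<A_0,\ |\theta_j^{t+1}|\le b\big)\le N^CAM^{1/4}\sqrt T .$$
*Moreover, $P(\max_{t\le4M}u_j^t>B')\le CM^{-2\varepsilon}$.*

**Proof:** We drop the index $j$. One step gives
$$u'-u=\log|Z|-\log|W+\theta|+\tfrac12\log(1+s\tau^2),\qquad\tau=e^{-u}/|Z|.$$
Given $\lambda$, $|W+\theta|$ is stochastically larger than $|W|$ and is at most $|W|+N\tau$. Since $\log(1+h)\le\sqrt h$,
$$-C(Ne^{-u})^{1/2}\le E(u'-u)\le Ce^{-u/2}.$$
For $u\ge0$, the same stochastic comparison gives $E(u'^+)^2\le u^2+C$. For $u<0$, we have $u'\le\frac12\log(1+Z^2)-\log|W+\theta|$, so $E(u'^+)^2\le C$. Hence $((u^t)^+)^2-Ct$ is a supermartingale. It follows that $E(u^T)^+\le C\sqrt T$, and optional stopping gives the last claim.

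Let $\Psi$ be the $C^1$ convex function that vanishes on $(-\infty,A_0]$, has $\Psi''=1$ on $[A_0,x+1]$, and is linear afterwards. We bound its drift in three regions.

- For $u\in[A_0,x]$, convexity gives
$$E\Psi(u')-\Psi(u)\ge\tfrac12P(u'\ge u+1)-C(u-A_0)(Ne^{-u})^{1/2}.$$
By Lemma 1(ii), $P(u'\ge u+1)\ge P(\xi\ge1)-C(Ne^{-u})^{1/2}$. Thus the drift is at least a positive constant when $C_*$ is large enough.
- For $u>x$, the drift is at least $-Cu(Ne^{-u})^{1/2}\ge-M^{-2}$.
- For $u<A_0$, we use $|\beta'|\le\sqrt\kappa|W+\theta|$. The drift is at least
$$\tfrac12P(u'\ge A_0+1)\ge ce^{-A_0-(b+1)^2/2}P(|\theta|\le b)\ge cN^{-C_*}M^{-1/4}P(|\theta|\le b).$$

The expected drifts sum to at most $E\Psi(u^T)\le Cx\sqrt T$. This gives the first bound, and taking $x=A$ gives the second. ∎

**Definition 1.** Let $\Omega$ be the event that, for all $j$ and $t\le4M$, we have $u_j^t\le B'$ and $\max(u^t_j,A/2)$ changes by at most $20L$ at step $t$. Step $t$ is *regular* if, for every $j$,

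- $M^{-1}\le|Z_j^t|\le\rho b$ and $|W_j^t|\le\rho b$; and
- either $u_j^{t-1}>B$, or both $u_j^{t-1}<A_0$ and $|\theta_j^t|>b$.

Time $t$ is *calm* if $\Omega$ holds and all steps in $[t-4L,\,t+w+1]$ are regular. A *block* is a set of integers $I_i=[2^i,2^{i+1})$ with $M^{1-\varepsilon}\le2^i\le M$. Times drawn uniformly from a block are independent of the chain.

**Lemma 3.** *Let $t$ be uniform on a block. Put $S=S(\beta^t)$ and $d_{t'}=\|m^{t'}-\hat\beta(S)\|$.*

*(i) The probability that $t$ is not calm is negligible.*

*(ii) Suppose that $t$ is calm and $t-L-1\le t'\le t+w$. Then $|\beta_j^{t'}|\ge b/3$ and $\lambda_j^{t'}\le9\rho^2$ for $j\in S$, while $u_j^{t'}>B$ and $\tau_j^{t'}\le Me^{-B}$ for $j\notin S$. In particular, $\hat S^t=S$.*

*(iii) If $t$ is calm, then $d_t\le\rho b\sqrt{\nu_t}+1$. For each integer $0\le a\le w$,*
$$E[d_{t+a}^2;\ t\text{ calm}]\le CE\nu_t/L+o_* .$$

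**Proof:** By Lemma 1(iii), (iv) and Lemma 2, $P(\Omega^c)=o_*$. By Lemma 2 and normal tail bounds, the expected fraction of irregular steps up to time $2^{i+2}$ is at most
$$Cq\big[M^{-\rho^2/8}+(B+N^CAM^{1/4})M^{-(1-\varepsilon)/2}\big]=o_* .$$
A union bound over the window in Definition 1 proves (i).

During that window no depth lies in $[A_0,B]$, and on $\Omega$ no depth can jump over this interval. Hence $S(\beta^{t'})$ is constant. For $j\in S$,
$$|\beta_j^{t'}|\ge\tfrac b2(1+\lambda_j^{t'})^{-1/2}\ge\min\big(b/3,\ 2|\beta_j^{t'-1}|\big).$$
Starting from at least $e^{-A_0}$, the value $b/3$ is reached within $2L$ steps. Part (ii) follows.

For (iii), the normal equations give $G_{SS}(\hat\beta(S)-m)_S=(Dm)_S+G_{S,S^c}m_{S^c}$. Since $|m_j|\le N\tau_j^2$ for $j\notin S$,
$$d_{t'}\le\kappa\|(D^{t'}m^{t'-1})_S\|+9\kappa\rho^2(d_{t'}+d_{t'-1})+M^{-2}.$$
For $j\in S$, regularity gives $|m_j^{t'-1}|\le2|\beta_j^{t'-1}|$, so $\lambda_j^{t'}|m_j^{t'-1}|\le6(Z_j^{t'})^2/b$. Also, $9\kappa\rho^2\le1/3$, and $d_{t'}\le2\sqrt\kappa N$ always. Iterating gives, for $t\le t'\le t+w$,
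$$d_{t'}\le\frac{9\kappa}b\sum_{0\le l\le L}2^{-l}\Big(\sum_{j\in S}(Z_j^{t'-l})^4\Big)^{1/2}+M^{-1/2}.$$
The first claim follows from $|Z_j|\le\rho b$.

For the second claim, note that on the calm event $S=S(\beta^{t'-l-1})$, and the latter set is independent of $Z^{t'-l}$. Thus each inner sum has expectation on the calm event at most $3E\nu_{t'-l-1}=3E\nu_t+o_*$. The Cauchy–Schwarz inequality completes the proof. ∎

For the next three lemmas, fix $\alpha$ with support $U$, and write $R=R(\alpha)$ and $e=r(\alpha)$. For every set $J$,
$$\|e_J\|\le\rho b\sqrt{|J|}+\sqrt R.\tag{A.1}$$
Since $G\alpha=K^\top y-e$, we have $\|\alpha\|^2\le C(N^2L+R)$. Hence Theorem 2.1 follows from Lemma 1(i) if $R>N^2L$, and we may assume that $R\le N^2L$. Define the *energy*
$$H(\beta)=\ell(\beta)-\ell(\alpha)+(\tfrac12-3\varepsilon)L\nu(\beta)+(8\kappa+2)R,$$
and let $\bar H_i$ be the average of $EH(\beta^t)$ over $I_i$. For $t\ge1$ we have $EH(\beta^t)^2\le(NL)^C$. Therefore events of negligible probability contribute negligible amounts to $\bar H_i$.

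**Lemma 4.** *(i) For every $\beta$, the ratio of $H(\beta)$ to $\|\beta-\alpha\|^2+L\nu(\beta)+R$ lies in $[c,C]$.*

*(ii) If $t$ is calm and $Q=r(\hat\beta(S(\beta^t)))$, then $H(\beta^t)\le C(\|Q_U\|^2+R)$.*

**Proof:** Write $S=S(\beta)$ and $\nu=|S|$. By (A.1), $\|e_{S\cup U}\|\le\rho b\sqrt\nu+2\sqrt R$. Outside $S\cup U$ we have $|\beta_j-\alpha_j|\le e^{-A}$. Hence
$$|e^\top(\beta-\alpha)|\le\frac{\|\beta-\alpha\|^2}{4\kappa}+2\kappa\rho^2b^2\nu+(8\kappa+1)R.$$
Since $\ell(\beta)-\ell(\alpha)=\frac12(\beta-\alpha)^\top G(\beta-\alpha)-e^\top(\beta-\alpha)$, part (i) follows.

For (ii), we have $G(\hat\beta(S)-\alpha)=e-Q$ and $Q_S=0$. Thus $\|\hat\beta(S)-\alpha\|\le\kappa(\|e_{S\cup U}\|+\|Q_U\|)$. Regularity gives $\|\beta^t-m^t\|\le\sqrt\kappa\rho b\sqrt{\nu_t}+1$. Together with Lemma 3(iii) and $3\kappa\rho=1/6$, this gives
$$\|\beta^t-\alpha\|\le\tfrac b6\sqrt{\nu_t}+C(\|Q_U\|+\sqrt R).$$
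On the other hand, Lemma 3(ii) gives $\frac b3\sqrt{\nu_t}\le\|\beta^t-\alpha\|+\frac b3\sqrt{|U|}$. These two inequalities and (i) prove (ii). ∎

We now introduce the quantity that measures how much energy a step dissipates. Let
$$\eta_j(\beta,\lambda)=\frac{r_j(\beta)-\lambda_j\beta_j}{\sqrt{1+\lambda_j}},\qquad \chi_j=(\eta_j^2-20\kappa L)_+ .$$
Put $\chi_j^t=\chi_j(\beta^{t-1},\lambda^t)$ and $\Gamma_{ij}=\min(N^2,\max_{t\in I_i}\chi_j^t)$. Lemma 5 shows that large values of $\chi^t_j$ must be paid for by a fall in energy. Lemma 6 shows that they do occur while the energy is high.

**Lemma 5.** *For three consecutive blocks,*
$$\bar H_{i+2}+\frac1{4\kappa}\sum_jE\Gamma_{i+1,j}\le\bar H_i+C\varepsilon(\bar H_i+\bar H_{i+1}+\bar H_{i+2})+C .$$

**Proof:** Take $t_0$ and $t_1$ independent and uniform on $I_i$ and $I_{i+2}$, and put $t_-=t_0-\delta$. The law of $t_-$ is within $o_*$ of that of $t_0$. By Lemma 3, except with negligible probability, every depth at time $t_-$ is either at most $A$ or in $(B,B']$. Condition on the three times and on such a state.

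Let $J=\{j:u_j^{t_-}>B\}$. Write $z_j=(u_j-A)_+$, and let $z_j^-$ be its value at time $t_-$. With $\phi_a$ the $N(0,va)$ density, define
$$h_{a,j}(z)=\tfrac12\big[\phi_a(z-z_j^-)+\phi_a(z+z_j^-)\big],\qquad h_a(\beta)=\prod_{j\in J}h_{a,j}(z_j).$$

*Step 1: the law at time $t_0$.* By Kolmogorov's inequality, free walks started beyond depth $B$ stay beyond depth $A$ for $\delta$ steps, except with total probability $Cq\delta/B^2=o_*$. We apply Lemma 1(iii) and (F1). Up to a negligible error, at time $t_0$ the coordinates in $J$ have independent fair signs and independent $N(A+z_j^-,v\delta)$ depths. The other $\nu_{t_-}$ coordinates come from an independent sampler with the columns in $J$ deleted.

Given the last precisions of that sampler, Hadamard's inequality bounds the density of these other coordinates with respect to $\omega$ by $\prod_{j\notin J}|\beta_j|\sqrt{1+\lambda_j}$. Each factor is at most $\sqrt\kappa(|\theta_j|+|W_j|)$, and hence at most $M^\varepsilon$ except with negligible probability. Thus, after a part of negligible mass is removed, the law of $\beta^{t_0}$ is at most
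$$M^{\varepsilon\nu_{t_-}}h_\delta\,\omega.\tag{A.2}$$

*Step 2: one reversed step.* Call a pair $(\beta,\beta')$ *admissible* if all depths in both vectors are at most $B'$ and $|z_j(\beta)-z_j(\beta')|\le20L$ for all $j$. Let $X=\exp(\sum_j\chi_j/4\kappa)$. We claim that, if $(\lambda,\beta)$ is one step of the sampler from $\beta'$ and $a\ge\delta$, then
$$E[h_a(\beta)X(\beta,\lambda);\ \text{admissible}]\le h_{a+1}(\beta')\,e^{\mathrm{err}_a(\beta')},\tag{A.3}$$
where
$$\mathrm{err}_a(\beta')=\frac{\nu(\beta')}{2a}+M^{-3/4}\,\#\{j:A/2\le u_j'\le2A\}+CM^{-5/4}.$$

Put $\psi_j=\log h_{a,j}$, so that
$$\psi_j=-\tfrac12\log(2\pi va)-\frac{z^2+(z_j^-)^2}{2va}+\log\cosh\frac{zz_j^-}{va}.$$
Let $\Lambda=M^{-1/2+6\varepsilon}$. For $0\le z\le B'$, we have $|\partial_z^l\psi_j|\le C\Lambda^l$ for $l=1,2,3$, and $|\partial_a^2\psi_j|\le C\Lambda^4$. With primes on $\psi_j$ denoting derivatives in $z$,
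$$\psi_j'(0)=0,\qquad-\partial_a\psi_j(0)\le\frac1{2a},\qquad\partial_a\psi_j=\frac v2\big(\psi_j''+\psi_j'^2\big).\tag{A.4}$$

Let $\Delta_j$ be $z_j(\beta)-z_j(\beta')$ clipped to $[-20L,20L]$. We have $(qL\Lambda)^3\le M^{-5/4}$. For admissible pairs, Taylor's theorem therefore gives
$$\frac{h_a(\beta)}{h_{a+1}(\beta')}\le1+\sum_{j\in J}\Big(\psi_j'\Delta_j+\tfrac12\psi_j''\Delta_j^2-\partial_a\psi_j\Big)+\frac12\Big(\sum_{j\in J}\psi_j'\Delta_j\Big)^2+CM^{-5/4},$$
with derivatives evaluated at $(a,z_j(\beta'))$. The right side lies in $[0,2]$ for every $\beta$, so we may take its unrestricted expectation.

By Lemma 1(iii) and (iv), at a cost of $M^{-10}$ we may suppose that $\Delta_j=0$ whenever $u_j'<A/2$, and that the other depths make independent free steps. There are three cases.

- If $u_j'>2A$, then $\Delta_j$ has mean zero and variance $v+O(M^{-10})$. Its cross terms vanish, and its other terms cancel up to $O(M^{-10})$ by the last identity in (A.4).
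- If $A/2\le u_j'\le2A$, then $|\psi_j'|\le CA\Lambda^2$. The remaining terms involving $j$ total at most $M^{-3/4}$.
- If $u_j'<A/2$, the contribution is at most $1/(2a)$.

It remains to include $X$. Given $\lambda$, we have $r(\beta)-D\beta\sim N(0,G+D)$. Hence $\eta$ is centred normal with covariance at most $\kappa I$, and $E\exp(\|\eta_F\|^2/4\kappa)\le2^{|F|/2}$ for every set $F$. Expanding the product in $X\le\prod_j(1+M^{-5}e^{\eta_j^2/4\kappa})$ gives $EX\le1+M^{-4}$. Since $X\ge1$, including it adds at most $2M^{-4}$ to the expected ratio. This proves (A.3).

*Step 3: iteration.* Start the chain at time $t_0$ from the part of its law that is bounded by (A.2). Give a path up to time $t$ the weight
$$e^{-\ell(\beta^{t_0})}\prod_{t_0<t'\le t}X(\beta^{t'-1},\lambda^{t'})\,e^{-\mathrm{err}_{t'-1-t_-}(\beta^{t'})}\,1\{(\beta^{t'-1},\beta^{t'})\text{ admissible}\}.$$
By Lemma 1(v), (A.3) and induction on $t$, the weighted law of $\beta^t$ is at most $M^{\varepsilon\nu_{t_-}}h_{t-t_-}e^{-\ell}\omega$.

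At $t=t_1$, integrate this bound against $e^{\ell(\beta)}M^{(1/2-3\varepsilon)\nu(\beta)}$ over the set where all depths lie in $[-L,B']$. The integral factorizes. Each $j\in J$ contributes at most
$$1+2(A+L)M^{1/2-3\varepsilon}\phi_\delta(0)\le1+CAM^{-\varepsilon/2},$$
and each $j\notin J$ contributes at most $M^{1/2+2\varepsilon}$. Hence the total is at most $2M^{(1/2+3\varepsilon)\nu_{t_-}}$.

On $\Omega$ all steps are admissible, and $P(\max_j|\beta_j^{t_1}|>M)=o_*$. Define
$$Y=H(\beta^{t_1})-H(\beta^{t_0})+\frac1{4\kappa}\sum_j\Gamma_{i+1,j}+(\tfrac12-3\varepsilon)L\nu_{t_0}-(\tfrac12+3\varepsilon)L\nu_{t_-}-\sum_{t_0<t\le t_1}\mathrm{err}_{t-1-t_-}(\beta^t).$$
Applying Markov's inequality and removing the conditioning, we obtain $P(Y>x)\le2e^{-x}+o_*$, uniformly in $x\ge0$. Also, $E(Y^+)^2\le(NL)^C$. Integrating over $x\le L$, and using the Cauchy–Schwarz inequality on $\{Y>L\}$, gives $EY\le3$.

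Finally, $E\nu_{t_-}=E\nu_{t_0}+o_*$. By Lemma 2 with $x=2A$, the last two terms of $\mathrm{err}$ have a negligible expected sum. After averaging over $t_0$, the first term gives each $E\nu_t$ a coefficient of at most
$$2^{-i}\sum_{a=\delta}^{3M}\frac1{2a}\le3\varepsilon L\,2^{-i}.$$
The lemma now follows from $L\nu\le CH$. ∎

**Lemma 6.** *For every block, $\sum_jE\Gamma_{ij}\ge c\bar H_i-CR$.*

**Proof:** Fix $j$, and call the sampler with column $j$ deleted the *reduced sampler*.

*Step 1: a returning coordinate.* Start the sampler at time zero from any state with $|u_j-A|\le20L$. Let $a_0\in(0,1)$ be a small constant, to be chosen below. Write $\tau^t=\tau_j^t$, and let
$$\zeta=\min\{t\ge0:\tau^{t+1}\ge a_0\}.$$

Consider an auxiliary process in which $\beta_{-j}$ follows the reduced sampler. Coordinate $j$ uses its usual precision update and then draws $\beta_j^t\sim N(m_j^t,V_{jj}^t)$, conditionally independently of $\beta^t_{-j}$. Let $g^t$ be the value of $g_j$ along the reduced sampler.

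We couple the true and auxiliary processes using the same $Z$'s and the same $\beta_j^t$. By Lemma 1(ii), the coupling fails at step $t$ with conditional probability at most $|\beta_j^t|$. Since $xP(|Z|>x)\le2P(|Z|\le x)$ for all $x>0$, the probability of a failure strictly before $\zeta$ is at most
$$\sum_tE\Big[1\{\zeta\ge t\}\,|\beta_j^t|\,P\big(|Z|>|\beta_j^t|/a_0\ \big|\ \beta^t_j\big)\Big]\le2a_0\sum_tP(\zeta=t)\le2a_0 .$$
If there is no such failure, the two processes have the same $\zeta$, and the true value of $g_j$ at step $\zeta$ is $g^\zeta$.

We next locate $\zeta$ in the auxiliary process. If $\tau^t<x\le1$, then Lemma 1(i) and the Cauchy tail give $P(\tau^{t+1}\ge x\mid\lambda^t)\ge c\tau^t/x$. Summing over $t$ gives
$$E\sum_{t\ge1}\tau^t\,1\{\tau^1,\dots,\tau^t<x\}\le Cx.\tag{A.5}$$

Condition on the whole path of the reduced sampler. By Lemma 1(ii) and (A.5) with $x=a_0/N$, we can couple $\log\tau^t$ with a free walk until it first reaches $\log(a_0/N)$. The failure probability is at most $Ca_0$. Let $T'+1$ be the time at which the free walk first reaches this level. Then $T'$ is independent of the reduced sampler.

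After that time, the increments of $\log\tau^t$ can be coupled to be at least $\xi_t-\tau^t$, with free increments $\xi_t$. This again uses that $|W+\theta|$ is stochastically larger than $|W|$. By (A.5), $\sum_{t\le\zeta}\tau^t\le1$ except with probability $Ca_0$. For a suitable $C$, a free walk rises by $1+\log N$ within $w_0=\lceil C(\log N)^2\rceil$ steps with probability at least $0.99$. Hence $T'\le\zeta\le T'+w_0$, except with probability $Ca_0+0.01$.

The law of $T'$ hardly depends on the starting state. Let $T_0$ have the law of $T'$ for $u_j=A$, truncated to $[1,w-w_0-1]$. Since $A\ge L^2$, (F1) shows that the two free walks are within $o(1)$ of each other after $\lceil A^{3/2}\rceil$ steps, as $L\to\infty$. With probability $1-o(1)$, each reaches the required level after that time and before time $w/2$. Thus we can arrange that $P(T'\ne T_0)\le0.01$, with $T_0$ independent of the reduced sampler. The law of $T_0$ depends neither on $j$ nor on the state.

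In the true process, Lemma 1(i) shows that, except with negligible probability, $|Z_j^t|\le\sqrt L$ and $|r_j(\beta^t)-r_j(m^t)|\le\sqrt L$ for all $t\le w$. Fix $a_0$ so that all the above events hold together with probability at least $1/2$. On them, $\tau^\zeta<a_0\le\tau^{\zeta+1}$, and so
$$|\eta_j(\beta^\zeta,\lambda^{\zeta+1})|\ge\frac{a_0}2|r_j(\beta^\zeta)|-|Z_j^{\zeta+1}|\ge\frac{a_0}4|g^\zeta|-2\sqrt L .$$

Define two functions of the starting value $\beta_{-j}$ by
$$Q_j=r_j\big(\hat\beta(S(\beta)\setminus\{j\})\big),\qquad\pi_j=P\big(|g^t|\ge|Q_j|/2\text{ for all }T_0\le t\le T_0+w_0\big).$$
Note that $|Q_j|\le N$. We have proved that
$$E\min\Big(N^2,\max_{1\le t\le w}\chi_j^t\Big)\ge F_j(\beta_{-j}):=\big[cQ_j^2(\pi_j-\tfrac12)-CL\big]_+ .\tag{A.6}$$

*Step 2: the rate of return.* We go back to the original chain, for which $u_j^0<A$. Let $\sigma_1$ be the first time that $u_j>A$. Let $\sigma_l'$ be the first time after $\sigma_l$ that $u_j<u_j^{\sigma_l}$. Let $\sigma_{l+1}$ be the first time at or after $\sigma_l'$ that $u_j>A$.

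On $\Omega$, induction shows that the depth is within $20L$ of $A$ at all such times up to $4M$. In particular, every time $t\le 4M$ with $u_j^t>B$ lies in some interval $(\sigma_l,\sigma_l']$.

During such an interval, Lemma 1(iii) allows us to treat $u_j$ as a free walk independent of $\beta_{-j}$. By (F2), for $t\le2M$,
$$E\big[(t-\sigma_l)F_j(\beta_{-j}^t);\ \sigma_l'=t\big]=\tfrac12E\big[F_j(\beta_{-j}^t);\ \sigma_l<t\le\sigma_l'\big]+O(M^{-10}).\tag{A.7}$$
The intervals that end in $I_i$ have total length at most $2^{i+1}$. Therefore
$$\Gamma_{ij}\ge\sum_{l:\ \sigma_l',\,\sigma_l'+w\in I_i}\frac{\sigma_l'-\sigma_l}{2^{i+1}}\min\Big(N^2,\max_{\sigma_l'<t\le\sigma_l'+w}\chi_j^t\Big).$$
Apply the strong Markov property and (A.6) at each $\sigma_l'$, and then use (A.7). The complement of $\Omega$ and the last $w$ times of the block contribute negligible amounts. For $t$ uniform on $I_i$, we obtain
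$$E\Gamma_{ij}\ge\tfrac14E\big[F_j(\beta_{-j}^t);\ u_j^t>B\big]-o_* .\tag{A.8}$$

*Step 3: summing over coordinates.* If $u_j^t>B$, then $Q_j$ is the $j$th coordinate of the vector $Q$ in Lemma 4(ii). At a calm time, all other coordinates of $Q$ vanish. Hence
$$\sum_{j\in U}E[Q_j^2;\ u_j^t>B]\ge c\bar H_i-CR.\tag{A.9}$$

If $u_j^t>B$, then Lemma 1(iii) also shows that the next $w$ steps of $\beta_{-j}$ are within $o_*$ of those of the reduced sampler. Thus $\pi_j$ may be computed, up to $o_*$, from the true values $g_j^{t+a}$. If the event defining $\pi_j$ fails, then
$$Q_j^2\le4\sum_{a=T_0}^{T_0+w_0}(g_j^{t+a}-Q_j)^2.$$
At a calm time, Lemmas 1(i) and 3(ii) give
$$\sum_{j\notin S(\beta^t)}(g_j^{t+a}-Q_j)^2\le2\kappa^2d_{t+a}^2+o_* .$$
The same independent $T_0$ serves for every $j$. Hence Lemma 3(iii) yields
$$\sum_jE\big[Q_j^2(1-\pi_j);\ u_j^t>B\big]\le\frac{C(w_0+1)E\nu_t}L+o_*\le C\Big(\frac{\log N}L\Big)^2\bar H_i+o_* .\tag{A.10}$$
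Now sum (A.8) over $j\in U$, and use (A.9), (A.10) and $L|U|\le R$. Since $(\log N)/L\le1/C_0$ is as small as we wish, the lemma follows. ∎

### Proof of Theorem 2.1

By Lemmas 5 and 6, for some $c\in(0,1]$,
$$\bar H_{i+2}+c\bar H_{i+1}\le\bar H_i+C\varepsilon(\bar H_i+\bar H_{i+1}+\bar H_{i+2})+CR .$$
Let $x=1-c/4$ and $\Xi_i=\bar H_i+x\bar H_{i+1}$. Since $1-xc\le x^2$,
$$\Xi_{i+1}\le x\,\Xi_i+C\varepsilon(\Xi_i+\Xi_{i+1})+CR .$$
The constants do not depend on $\varepsilon$. Hence we can fix $\varepsilon$ so small that $\Xi_{i+1}\le(1-c/8)\Xi_i+CR$.

For the first block, $\Xi_i\le(NL)^C$. At least $\varepsilon L/2$ blocks begin before time $M^{1-\varepsilon/2}$, and over these blocks the initial value decays to a negligible amount. Thus $\bar H_i\le CR$ for all blocks with $2^i\ge M^{1-\varepsilon/2}$.

These blocks have total length at most $2M$ and cover $[2M^{1-\varepsilon/2},M]$. The earlier times contribute a negligible amount to the average in the theorem. Lemma 4(i), together with $|\hat S^t|=\nu_t$ at calm times, completes the proof. ∎

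### Proof of Theorem 2.2

With probability at least $1-M^{-2}$, we have $\|P_K(y-f)\|\le\sqrt q+2\sqrt L$. On this event $M\ge N^{C_0}$, provided that $C_1$ is large, so Theorem 2.1 applies. By Lemma 1(i) and the Cauchy–Schwarz inequality, the complementary event contributes at most one to each of $E\|K\bar\beta_M-P_Kf\|^2$ and $E\|\bar\beta_M\|^2$.

Each $K_j^\top(y-f)$ is standard normal, and $E(|Z|-x)_+^2\le e^{-x^2/2}$. Hence
$$ER(\alpha)\le1+L\|\alpha\|_0+2\kappa\|K\alpha-f\|^2+2qM^{-c_0^2/2},$$
and the last term is at most one. Part (i) follows from Jensen's inequality and Theorem 2.1.

For (ii), let $\beta^*$ have entries $\pm x\sqrt L$, with independent fair signs, on a fixed set $S$ of size $s$. Here $x\le1$ is a small constant. Since $N_f\le N_0+\sqrt{\kappa qL}$, the first paragraph applies after $C_1$ is enlarged. Moreover,
$$\sum_jE(G\beta^*)_j^4\le3x^4L^2\sum_j\Big(\sum_{l\in S}G_{jl}^2\Big)^2\le Cx^4sL^2 .$$
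Split the threshold $c_0\sqrt L$ equally between signal and noise, and use $(|z|-h)_+^2\le z^4/h^2$ for the signal. This gives $ER(0)\le2+Cx^4sL$. Theorem 2.1 with $\alpha=0$ then yields
$$E\|\bar\beta_M\|^2\le C(1+x^4sL)\le x^2sL/4=\|\beta^*\|^2/4,$$
if first $x$ is chosen small and then $C_1$ large. Therefore $E\|\bar\beta_M-\beta^*\|^2\ge x^2sL/4$ on average over the signs, and hence for some choice of signs. Now apply (2.2). ∎

### Proof of Theorem 3.1

We may assume that $\vartheta\le1$. Take $\alpha=\hat\beta(S)$, so that $e_S=0$, $\max_j|e_j|\le\rho b$ and $R\le1+|S|L$. Let $t$ be uniform on $\{1,\dots,M\}$, and let $\mathcal E$ be the event that $|\beta_j^{t-1}|\ge|\alpha_j|/2$ for all $j\in S$. By Theorem 2.1 and Markov's inequality, $P(\mathcal E^c)\le C\vartheta^2+M^{-1}$. By Lemma 3(i), $t$ lies in a block and is calm, except with negligible probability.

Suppose that both events hold. Then $S'=\hat S^t$ contains $S$, by Lemma 3(ii). Let $k=|S'\setminus S|$. For $j\in S$ we have $\lambda_j^t|\alpha_j|\le4(Z_j^t)^2/|\alpha_j|$, so $\|D^t\alpha\|\le2\rho^2b$. Restricting the identity $(G+D^t)(m^t-\alpha)=e-D^t\alpha$ to $S'$ gives
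$$\|(m^t-\alpha)_{S'}\|\le\kappa\big(\rho b\sqrt k+2\rho^2b\big)+1\le\frac{b\sqrt k}{18}+\frac b{162}+1 .$$
However, $|m_j^t|\ge b(V^t_{jj})^{1/2}\ge b/2$ for each $j\in S'\setminus S$, so the left side is at least $b\sqrt k/2$. Thus $k=0$, which proves (i).

On the same events, $\tau_j^t\le Me^{-B}$ for $j\notin S$. By Lemma 1(ii), the conditional law of $\beta_S^t$ given $\lambda^t$ is then within $o_*$ of
$$N\big((G_{SS}+D_{SS})^{-1}G_{SS}\alpha_S,\ (G_{SS}+D_{SS})^{-1}\big).$$
The Kullback–Leibler divergence of this law from $\Phi_S$ is at most $C(\sum_{j\in S}\lambda_j^t+\|D^t\alpha\|^2)$, whose expectation on $\mathcal E$ is at most $C\vartheta^2$. By Pinsker's inequality,
$$E\big|P(\beta_S^t\in\mathcal B\mid\lambda^t)-\Phi_S(\mathcal B)\big|\le C\vartheta+o_* .$$
Finally, the variables $1\{\beta_S^t\in\mathcal B\}-P(\beta_S^t\in\mathcal B\mid\lambda^t)$, $t=1,\dots,M$, are martingale differences. Their average has expected absolute value at most $M^{-1/2}$. This proves (ii). ∎

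### Proof of Proposition 3.1

As in the proof of Theorem 2.2, $M\ge N^{C_0}$ with probability tending to one. Each $K_j^\top(y-K\hat\beta(S))$ is centred normal with variance at most one. Hence the condition on $S$ in Theorem 3.1 fails with probability at most $2qM^{-c_0^2/2}\to0$. Since $E\|\hat\beta(S)-\beta^*\|^2\le\kappa|S|$, we have $\vartheta\to0$ in probability. The first claim follows from Theorem 3.1(i).

Let $se^2=k_{new,S}^\top G_{SS}^{-1}k_{new,S}$. When $\hat S^t=S$, the coordinates outside $S$ contribute at most $\sqrt{\kappa q}\,M\exp(-M^{1/4})\,se=o(se)$ to $k_{new}^\top\beta^t$. By Theorem 3.1(ii), applied to half spaces, the empirical distribution function of $k_{new}^\top(\beta^t-\hat\beta(S))/se$ converges pointwise in probability to the standard normal distribution function. Its quantiles therefore converge as well. Since $k_{new}^\top(\hat\beta(S)-\beta^*)/se$ is exactly standard normal, the claims about coverage and length follow. ∎
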